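# Fairness at the Time of Decision over General Polytopes: Learnability and Five Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that promises never to treat a group worse than before must learn along a trajectory that is monotone in every coordinate. Salem, Gupta and Kamble studied this requirement under pairwise envy constraints and asked what is achievable over general polyhedra. We address their question for separable, smooth, strongly convex costs with bandit feedback.

We first characterize exactly the polytopes on which monotone learning is possible. The only obstruction is a finite configuration of points and normal vectors, which we call a *trap*. A trap forces linear regret, even without noise. On every other polytope, regret $O(1)$ is attainable without noise and $\widetilde O(T^{2/3})$ with noise.

We then determine the minimax regret, up to logarithmic factors, for every polytope defined by pairwise comparisons and budgets. It is always one of
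$$T^{1/2},\qquad T^{6/11},\qquad T^{3/5},\qquad T^{2/3},\qquad T,$$
and explicit geometric conditions decide which. All five rates occur, although $\widetilde O(\sqrt T)$ is always attainable without monotonicity. One algorithm, suitably tuned, achieves the four sublinear rates.

## 1 Introduction

Many decisions about people are easy to improve and hard to take back. A raise, a discount or a credit limit becomes the standard against which the next decision is judged. An algorithm that learns such decisions by experimentation therefore risks making a single experiment permanent.

Salem, Gupta and Kamble [12] formalized this concern as *envy-freeness at the time of decision* (EFTD). Under EFTD, each group's decision is nondecreasing over time, and in each period the decisions satisfy pairwise bounds on envy. Their main result is an algorithm with $\widetilde O(\sqrt T)$ regret, which matches the rate available without monotonicity.

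Consider, however, an employer who learns pay levels under a fixed payroll. Money promised to one group can never be moved to another. Once the payroll is spent, no further experiment is possible, and until it is spent, the employer is away from the optimum. The method of [12] does not cover this situation, because it relies on a special property of the envy constraints. Its authors list general polyhedra as their first open problem. This leads to our question: *which constraints are compatible with learning fairly over time, and how much regret does each of them cause?*

### 1.1 Modeling Monotone Learning over a Polytope

There are $N$ groups, and $x(i)$ denotes the decision given to group $i$. Groups prefer higher decisions. Inequalities between vectors, the minimum $\wedge$ and the maximum $\vee$ are taken coordinatewise, and $[x,y]=\{z:x\le z\le y\}$. A vector is *positive* if all its coordinates are strictly positive.

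The feasible set is a known polytope $K\subset\mathbb R^N_{\ge0}$ that contains the origin and a positive point. The origin represents the least favorable decisions. We do not require $K$ to be full-dimensional. Its normal cone at $y$ is
$$\mathcal N(y)=\{\nu:\nu\cdot(z-y)\le0\text{ for all }z\in K\}.$$

**Definition 1.1.** An algorithm is *monotone* if its decisions always lie in $K$ and satisfy $x_1\le x_2\le\dots\le x_T$.

EFTD is the case in which $K$ is a box intersected with constraints $x(j)\le x(i)+s(i,j)$.

**Assumption 1.1.** For a known $\kappa\ge1$, the cost belongs to the class $\mathcal F_\kappa$ of functions $f(x)=\sum_i f_i(x(i))$ in which each $f_i:\mathbb R\to\mathbb R$ is $\kappa$-smooth, is $1/\kappa$-strongly convex, and has its unconstrained minimizer in $[1/\kappa,\kappa]$.

As in [12], the unconstrained optimum lies strictly above the starting point. That paper assumes convexity and the Polyak–Łojasiewicz inequality, which together are weaker than strong convexity. Our lower bounds therefore apply to its class as well, while our upper bounds are for the smaller class.

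**Objective.** In period $t$ the algorithm observes $f_i(x_t(i))+\varepsilon_{i,t}$ for every $i$. Given the past, each noise term has mean zero and is $1$-sub-Gaussian. Let $x_f^*$ minimize $f$ over $K$, and let $\Delta_f(x)=f(x)-f(x_f^*)$. The regret is $\mathbb E\sum_t\Delta_f(x_t)$. We write $R_T(K,\kappa)$ for the minimax regret of monotone algorithms, with the worst case taken over $\mathcal F_\kappa$ and the noise. The letters $c$ and $C$ denote positive constants that depend only on $K$ and $\kappa$ and may change from line to line.

We use two elementary facts throughout. The optimum is characterized by $\nu:=-\nabla f(x_f^*)\in\mathcal N(x_f^*)$, and
$$\Delta_f(x)\ge\nu\cdot(x_f^*-x)+\tfrac1{2\kappa}\|x-x_f^*\|^2\quad\text{for }x\in K,\tag{1}$$
where both terms are nonnegative. Also,
$$\kappa^{-2}-\kappa z\le-f_i'(z)\le\kappa^2\quad\text{for }z\ge0.\tag{2}$$

### 1.2 Overview of results

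The following configuration decides whether learning is possible.

**Definition 1.2 (trap).** A *trap* consists of a point $x\in K$, a vector $p$ with $p(i)>0$ whenever $x(i)=0$, and a finite nonempty list of pairs $(y^k,\nu^k)$ with $y^k\in K$ and $\nu^k\in\mathcal N(y^k)$, such that:

- **(T1)** $y^k\ge x$ and $y^k\ne x$ for every $k$;
- **(T2)** $\nu^k(i)=p(i)$ if $y^k(i)=x(i)$, and $\nu^k(i)<p(i)$ if $y^k(i)>x(i)$;
- **(T3)** $K\cap[x,\bigwedge_k y^k]=\{x\}$.

One should read $p$ as the vector of marginal gains at $x$. By (T2), each $y^k$ is optimal for some way in which those gains might diminish. By (T1) the algorithm has to move, and by (T3) every move overshoots some $y^k$.

Three further properties determine the rate.

**Definition 1.3.**

- $K$ is *exclusive* if there are a point $y\in K$ with a zero coordinate and a normal $\nu\in\mathcal N(y)$ with $\nu(i)>0$ whenever $y(i)=0$. Informally, some groups can be crowded out altogether.
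- A face $F$ containing a positive point is a *trade-off face* if, for some $a\ge0$, the function $a\cdot x$ is constant on $F$ while some coordinate $x(i)$ with $a(i)>0$ is not.
- $K$ is a *lattice* if it is closed under $\wedge$ and $\vee$.

A *comparison* is a constraint $x(j)\le\lambda x(i)+s$ with $\lambda>0$ and $s\ge0$. A *budget* is a constraint $a\cdot x\le b$ with $a\ge0$. In particular, a cap on one coordinate is a budget.

**Theorem 1.1.** *For every $K$ there is a $\kappa_0$ such that the following hold for all $\kappa\ge\kappa_0$ and all sufficiently large $T$.*

1. *If $K$ has a trap, the minimax regret is $\Theta(T)$, with or without noise. Otherwise it is $O(1)$ without noise and $\widetilde O(T^{2/3})$ with noise.*
2. *In each case of Table 1, $\;cT^\gamma\le R_T(K,\kappa)\le CT^\gamma(\log T)^{1-\gamma}$.*
3. *Every polytope defined by nonnegativity, comparisons and budgets falls into a case of Table 1. For any polytope outside these cases, $R_T(K,\kappa)$ is $\Omega(\sqrt T)$ and $\widetilde O(T^{3/5})$.*

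**Table 1.** Minimax exponents under monotonicity.

| Geometry of $K$ | $\gamma$ | Example |
|---|---|---|
| Lattice with exactly one positive vertex | $1/2$ | $[0,1]^2$ |
| Lattice with several positive vertices | $6/11$ | $[0,1]^2$ with $\lvert x(1)-x(2)\rvert\le\frac12$ |
| No trap, not exclusive, has a trade-off face | $3/5$ | $[0,3]^2$ with $x(1)+x(2)\le4$ |
| No trap, exclusive | $2/3$ | $x\ge0$ with $x(1)+x(2)\le1$ |
| Has a trap | $1$ | Four groups and two budgets (Section 2) |

*Organization.* Section 2 applies the theorem to concrete constraints, and Section 3 reviews earlier work. Section 4 characterizes learnability and introduces the algorithm in the noiseless setting. Section 5 derives the rates under noise, and Section 6 lists what remains open. Complete proofs are in the appendices.

## 2 Applications

The next proposition, proved in Appendix A, makes the geometric conditions easy to check in common cases.

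**Proposition 2.1.**

1. *The intersection of one budget with a polyhedron closed under $\wedge$ and $\vee$ has no trap. In particular, lattices have no traps.*
2. *Polymatroids have no traps, and there are no traps when $N=2$.*
3. *Lattices are not exclusive.*
4. *A polytope defined by nonnegativity, comparisons and budgets is a lattice or has a trade-off face.*

We give four applications.

1. **Fair pricing with a maximum discount.** Suppose two segments receive discounts in $[0,1]$ that may differ by at most $s\in(0,1)$. This envy polyhedron is a lattice with three positive vertices, so its exponent is $6/11$. In the hard instances, one segment's unconstrained optimum exceeds the cap. The multi-group algorithms of [12] do not treat a binding cap, and our lower bound shows that a uniform $\widetilde O(\sqrt T)$ guarantee cannot extend to that case.

2. **Fair pay with a payroll.** Any system of envy constraints and caps remains learnable when one budget is added. If the result is no longer a lattice, the exponent is $3/5$ or $2/3$, according to whether a group can be crowded out. The pentagon in Table 1 is the one drawn in [12] to show where the method of that paper stops.

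3. **Two scarce resources.** Let $a=(1,3,4,5)$, $b=(5,4,3,1)$ and $K=\{x\ge0:a\cdot x\le24,\ b\cdot x\le24\}$. Take $x=0$, $p=\mathbf 1$, and
$$y^1=(1,1,5,0),\qquad y^2=(0,5,1,1),\qquad y^3=(4,0,0,4),$$
$$\nu^1=a/5,\qquad\nu^2=b/5,\qquad\nu^3=(a+b)/7.$$
Both budgets are tight at all three points, (T2) holds by inspection, and $\bigwedge_k y^k=0$. This is a trap, so two budgets can already force linear regret.

4. **Interacting groups.** Whether separability can be dropped is also asked in [12]. In general it cannot. Let $K$ be the image of $[0,1]^2$ under the increasing map $(u,v)\mapsto(u,v,2u+v,u+2v)$. Let $x,y^1,y^2$ be the images of $(\frac12,\frac12)$, $(\frac34,\frac12)$, $(\frac12,\frac34)$. The vectors $\nu^1=(\frac12,1,0,-\frac12)$ and $\nu^2=(1,\frac12,-\frac12,0)$ are orthogonal to $K$, and with $p=\mathbf 1$ they form a trap. Hence every monotone algorithm on the square has linear regret for some smooth, strongly convex cost $f_1(u)+f_2(v)+f_3(2u+v)+f_4(u+2v)$.

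## 3 Related Work

*Stochastic convex optimization.* Without a trajectory constraint, $\widetilde O(\sqrt T)$ regret is attainable on any convex body [1]. Fontaine, Mannor and Perchet [6] learn a separable allocation of a budget from noisy gradients, and may reallocate in every period. The form of Theorem 1.1 is inspired by the classification of finite partial-monitoring games into four rates [2], although the conditions and proofs are different.

*Monotone bandits.* For one decision and a Lipschitz unimodal reward, Chen [3] and Jia, Li and Ravi [9] established the rate $T^{3/4}$. The latter authors also settled parametric families [10]. These results are one-dimensional, so the function class determines the rate. Here the class is fixed and the feasible set determines the rate. We borrow two ideas from this literature: moving only as far as every surviving model allows [10], and stopping a change-of-measure argument at the first crossing of a threshold [3].

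*Temporal fairness.* Static comparisons between prices are studied in [4]. Gupta and Kamble [7] introduced fairness relative to past decisions. The closest work is [12], from which we take the model and the idea of estimating gradients at lagged points with shrinking lags. Polytopes with budgets are not covered there, and no lower bound caused by the feasible set is proved.

*Monotone structure in optimization.* With a known objective, monotone procedures are classical for lattices [13] and for polymatroids [5]. The proof of Proposition 2.1 adapts standard arguments from those theories. The absence of traps is a common generalization of the two structures.

## 4 Regret-optimal monotone algorithms without noise

### 4.1 Traps force linear regret

It is not obvious that a trap must be harmful, since an algorithm might steer around its base point $x$. The following theorem rules this out.

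**Theorem 4.1.** *If $K$ has a trap and $\kappa$ is large enough, every monotone algorithm has regret at least $cT$ on some $f\in\mathcal F_\kappa$, even without noise.*

The proof realizes each $y^k$ as the optimum of a cost, with all the costs agreeing up to a point slightly beyond $x$. It then adds one cost that is steep both below $x$ and above $\bigwedge_k y^k$. Its optimum is close to $x$, which closes every route around the trap (Appendix B.1).

### 4.2 Progress in the absence of traps

For $s\in K$ and $m\ge s$, let
$$\psi(s,m)=\max\{\|u-s\|_1:u\in K\cap[s,m]\}.$$
If $m$ lies below all possible optima, this is the length of a move that cannot overshoot. The next lemma shows that such a move covers a fixed fraction of the remaining distance. We call $\mathcal V\subseteq\mathcal F_\kappa$ a *product set* if it is defined by a separate condition on each component $g_i$.

**Lemma 4.1 (safe progress).** *Suppose $K$ has no trap. There is a constant $H\ge1$, depending only on $K$ and $\kappa$, with the following property. Let $\mathcal V$ be a product set containing $f$, and let $s\in K$, $w\ge0$ and $\epsilon>0$. Assume that for all $g\in\mathcal V$ and all $i$,*
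$$s\le x_g^*\le s+w\qquad\text{and}\qquad w(i)\,|g_i'(s(i))-f_i'(s(i))|\le\epsilon w(i)+\epsilon^2.\tag{3}$$
*Let $m=\inf_{g\in\mathcal V}x_g^*$. Then for every $g\in\mathcal V$,*
$$\|x_g^*-s\|_1\le H\psi(s,m)+C\epsilon\qquad\text{and}\qquad\Delta_f(x_g^*)\le C(\|w\|^2+\epsilon^2).$$

Condition (3) requires little accuracy in coordinates that have little room to move. This matters because those coordinates may be impossible to explore. The proof is in Appendix B.2.

### 4.3 Algorithm design

Finding a safe move requires gradients, and measuring gradients may require an unsafe move. We resolve this using the fact that a convex combination of monotone trajectories in $K$ is again a monotone trajectory in $K$.

The algorithm maintains a *safe point* $s_j$ below all plausible optima. To explore, it detaches a small weight from that point and sends it to an average $u_j$ of plausible optima, where it stays forever. We call this weight a *scout*. The decision played is the weighted average of the safe point and all scouts. By convexity, a scout's lasting cost is at most its weight times the suboptimality of its destination.

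Under noise we will also use *lagged* epochs, which explore below $s_j$ along a vector $d_j\ge0$. We state the algorithm with both kinds of epoch.

---

**Algorithm 1: Lag-and-Scout**

**Input:** integers $0\le J_0\le J$, an exponent $\theta\in\{4/3,5/3\}$, and constants $q,\bar\eta\in(0,1)$.

Set $\rho_j=q^j$, $\eta_j=\bar\eta(\rho_J/\rho_j)^\theta$ and $\mathcal V_0=\mathcal F_\kappa$. Let $s_{-1}\in K$ lie below all optima of $\mathcal F_\kappa$; the default is the origin.

**For** $j=0,\dots,J-1$:

1. *Advance.* Let $m_j=\inf_{g\in\mathcal V_j}x_g^*$. Let $s_j$ maximize $\mathbf 1\cdot u$ over $K\cap[s_{j-1},m_j]$. Put $w_j=\sup_{g\in\mathcal V_j}x_g^*-s_j$.
2. *If $j<J_0$, lag.* Put $x_j^-=s_j-\rho_jd_j$, $\;x_j^+=s_j-\rho_{j+1}d_j$ and $\delta_j=\rho_j^2$.
3. *If $j\ge J_0$, scout.* For each $i$, choose $g^i\in\mathcal V_j$ with $x^*_{g^i}(i)\ge s_j(i)+w_j(i)/2$. Let $u_j=\frac1N\sum_i x^*_{g^i}$. With
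$$\pi_j(z)=z+\sum_{l=J_0}^{j-1}\eta_l(u_l-z),$$
put $x_j^-=\pi_j(s_j)$, $\;x_j^+=\pi_{j+1}(s_j)$ and $\delta_j=\eta_j\rho_j^2$.
4. *Sample.* Play $x_j^-$ and then $x_j^+$, each for $n_j$ periods. Use $n_j=1$ without noise and $n_j=\lceil8\delta_j^{-2}\log T\rceil$ with noise. Estimate each component at each point by its sample mean, rounded to the nearest multiple of $\delta_j/2$.
5. *Eliminate.* Let $\mathcal V_{j+1}$ consist of those $g\in\mathcal V_j$ whose components are all within $\delta_j$ of these estimates.

**Finally,** choose $g\in\mathcal V_J$ and play $\pi_J(x_g^*)$ in all remaining periods. If some $\mathcal V_j$ is empty, stay at the current decision.

---

The rounding makes the set of histories countable, so the choices above raise no question of measurability. We call the lag vectors *admissible* if:

- **(L1)** the points $x_0^-,x_0^+,\dots,x^-_{J_0-1},x^+_{J_0-1}$ lie in $K$ and are nondecreasing;
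- **(L2)** each $d_j(i)$ is zero or lies in $[c,C]$, and it is nonzero whenever $w_j(i)>0$.

Both conditions are vacuous when $J_0=0$. Let $\mathcal E$ be the event that every estimate is within $\delta_j$ of the true value. For the analysis, define $s_J$ by Step 1 as well.

**Lemma 4.2 (convergence).** *Suppose $K$ has no trap and the lag vectors are admissible. There are $q$ and $\bar\eta$, depending only on $K$ and $\kappa$, for which Algorithm 1 is monotone. On $\mathcal E$, for every $j\le J$ that is reached and every $g\in\mathcal V_j$,*
$$\|x_g^*-s_j\|_1\le C\rho_j\qquad\text{and}\qquad\Delta_f(x_g^*)\le C\rho_j^2.$$

Without noise the scouts can be extremely light, which gives the following result (Appendix B.4).

**Theorem 4.2.** *If $K$ has no trap, Algorithm 1 with $J_0=0$, $J=T$ and $\theta=5/3$ has regret $O(1)$ under noiseless feedback.*

## 5 Regret-optimal monotone algorithms in the presence of noise

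We first explain informally where the exponents come from. Estimating a derivative to accuracy $r$ with a probe of length $h\le r$ takes about $(rh)^{-2}$ periods. Giving up at accuracy $r$ costs $Tr^2$.

- If a probe of length $r$ fits on the optimal face and below the optimum, each period costs $r^2$. Balancing $r^{-2}$ with $Tr^2$ gives $T^{1/2}$.
- On a trade-off face, a safe probe must leave the face, so each period costs $r$. Balancing $r^{-3}$ with $Tr^2$ gives $T^{3/5}$.
- In a lattice, one can also probe along the face and risk overshooting. This costs $h^{-2}+Trh$, which is at best $(Tr)^{2/3}$. The worst case of $\min\{r^{-3},(Tr)^{2/3}\}$ is $T^{6/11}$.
- If a group can be crowded out, even its first probe may overshoot. The cost is $h^{-2}+Th$, which gives $T^{2/3}$.

### 5.1 Algorithm design

Lagging requires room below the optimum, which the next lemma supplies.

**Lemma 5.1.** *If $K$ is not exclusive, some positive point of $K$ lies below $x_g^*$ for all $g\in\mathcal F_\kappa$. With this point as $s_{-1}$, the lag vectors $d_j=s_j$ are admissible.*

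We use this starting point whenever $K$ is not exclusive. For a lattice with a single positive vertex $v$, there is a cheaper lag. Let $F(g)$ be the face on which $x\mapsto\nabla g(x_g^*)\cdot x$ is minimized. Let $E_j$ be the set of vertices that lie in $F(g)$ for some $g\in\mathcal V_j$. Put
$$d_j=c_0\sum_{z\in E_j}(v-z),\tag{4}$$
where the constant $c_0>0$ is small enough that $d_j\le s_{-1}/2$ for every possible $E_j$.

**Theorem 5.1.** *Let $T\ge3$ and $\zeta=(\log T)/T$. In each row of Table 2, let $J_0$ and $J$ be the first indices at which $\rho_j$ is at most the listed values. Then Algorithm 1 is monotone and has regret at most $CT^\gamma(\log T)^{1-\gamma}$.*

**Table 2.** Tunings of Algorithm 1.

| Hypothesis on $K$ | $d_j$ | Value for $J_0$ | Value for $J$ | $\theta$ | $\gamma$ |
|---|---|---|---|---|---|
| No trap | unused | $1$ | $\zeta^{1/5}$ | $5/3$ | $2/3$ |
| No trap, not exclusive | $s_j$ | $\zeta^{1/5}$ | $\zeta^{1/5}$ | either | $3/5$ |
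| Lattice | $s_j$ | $\zeta^{2/11}$ | $\zeta^{1/4}$ | $4/3$ | $6/11$ |
| Lattice, one positive vertex | (4) | $\zeta^{1/4}$ | $\zeta^{1/4}$ | either | $1/2$ |

### 5.2 Matching lower bounds

**Theorem 5.2.** *Let $K$ be arbitrary, let $\kappa$ be large enough, and let the noise be independent standard Gaussian. For all large $T$, every monotone algorithm has worst-case regret at least:*

1. *$cT^{1/2}$ in all cases;*
2. *$cT^{6/11}$ if $K$ has at least two positive vertices;*
3. *$cT^{3/5}$ if $K$ has a trade-off face;*
4. *$cT^{2/3}$ if $K$ is exclusive.*

Lemma 5.1 and both theorems are proved in Appendix C.

*Proof of Theorem 1.1.* The regret is always $O(T)$, since gradients are bounded on $K$ by (2). Part 1 follows from Theorems 4.1, 4.2 and 5.1. Part 2 then follows from Theorems 5.1 and 5.2. For part 3, every lattice has a positive vertex, namely its greatest element, so Proposition 2.1(4) gives the first statement. A polytope outside Table 1 has no trap and is not exclusive, so Theorems 5.1 and 5.2 give the second. ∎

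## 6 Discussion and Conclusion

The cost of fairness at the time of decision depends sharply on the other constraints that a firm faces. A cap or a single budget can change the exponent, and a second budget can prevent learning entirely. Several questions remain.

1. **The remaining polytopes.** Learnability is characterized for all polytopes, but one class lacks an exact exponent. It consists of the non-lattices that have no trap, are not exclusive, and have no trade-off face. Such a polytope needs an inequality with mixed signs on at least three coordinates. We know only that its rate lies between $T^{1/2}$ and $T^{3/5}$, up to logarithms.

2. **Dimension and computation.** Our constants depend on $K$ through polyhedral error bounds and may be large. Algorithm 1 optimizes over a set of functions, and we make no claim about its running time. The complexity of recognizing traps is also open.

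3. **Structured interactions.** General non-separable costs cause linear regret. Submodular costs on lattices are a natural class for which a positive result may still hold.

## A Analysis for Section 2

*Proof of Proposition 2.1.* In parts 1 and 2 we take a configuration satisfying (T1) and (T2), and show that (T3) fails.

**Part 1.** Let $K=L\cap\{z:a\cdot z\le b\}$, with $L$ closed under $\wedge$ and $\vee$. Write $\nu^k=\mu^k+\tau_ka$, where $\tau_k\ge0$ and $\mu^k$ is normal to $L$ at $y^k$. Assume that $\tau_1$ is the largest multiplier, and put $\tilde p=p-\tau_1a$. By (T1) and (T2),
$$\tilde p\cdot(y^1-x)>\mu^1\cdot(y^1-x)\ge0.$$
Let $\epsilon>0$ be smaller than every nonzero difference $y^k(i)-x(i)$. Among the maximizers of $\tilde p\cdot u$ over $L\cap[x,x+\epsilon\mathbf 1]$, choose $u$ with the least coordinate sum. The display shows that $u\ne x$.

Fix $k$ and let $e=u-u\wedge y^k=u\vee y^k-y^k\ge0$. This vector is supported on coordinates with $y^k(i)=x(i)$, and there $\tilde p(i)\le\mu^k(i)$. Since $u\vee y^k\in L$, we get $\tilde p\cdot e\le\mu^k\cdot e\le0$. Thus $u\wedge y^k$ is also a maximizer, and the choice of $u$ gives $u\le y^k$. This holds for every $k$ and also implies $a\cdot u\le b$. So (T3) fails.

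**Part 2.** Let $K$ be a polymatroid. Among the coordinates that can be raised alone at $x$, let $i$ maximize $p(i)$. These coordinates include every $j$ with $y^k(j)>x(j)$ for some $k$.

Suppose that $y^k(i)=x(i)$. Every $j$ with $y^k(j)>x(j)$ then satisfies
$$0\le\nu^k(j)<p(j)\le p(i)=\nu^k(i),$$
where the first inequality holds because coordinate $j$ can be lowered at $y^k$. Hence $\nu^k(i)>0$, and $i$ belongs to a set whose rank constraint is tight at $y^k$. Tight sets are closed under intersection, so there is a smallest such set. It is not tight at $x$, so it contains some $j$ with $y^k(j)>x(j)$. A small transfer from $j$ to $i$ is feasible at $y^k$, which contradicts $\nu^k(j)<\nu^k(i)$. Therefore $y^k(i)>x(i)$ for all $k$, and raising $x(i)$ slightly violates (T3).

Now let $N=2$. Every inequality valid at the origin is a comparison, a budget, or a consequence of nonnegativity. So $K$ is closed under $\wedge$, and (T3) would give $\bigwedge_k y^k=x$. There would then be $k,l$ with $y^k(1)=x(1)$ and $y^l(2)=x(2)$. Conditions (T1) and (T2) give $(\nu^k-\nu^l)\cdot(y^k-y^l)<0$, which is impossible for normal vectors.

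**Part 3.** Let $y$ and $\nu$ be as in the definition of exclusivity. For a sufficiently small positive $z\in K$, the vector $y\vee z-y$ is positive on the zero coordinates of $y$ and vanishes elsewhere. Thus $\nu\cdot(y\vee z-y)>0$, so $y\vee z\notin K$.

**Part 4.** The polytope is closed under $\wedge$. If it is not a lattice, there are $x,y\in K$ with $x\vee y\notin K$. After moving both slightly toward a positive point, we may assume that they are positive. Put $z=x\wedge y$, $\xi=x-z$ and $\xi'=y-z$. The vectors $\xi,\xi'\ge0$ have disjoint supports.

For $(\alpha,\beta)\in[0,1]^2$, the point $z+\alpha\xi+\beta\xi'$ is positive and satisfies all comparisons, because the four corners do. The pairs for which it lies in $K$ form a polygon containing $(0,0)$, $(1,0)$ and $(0,1)$, but not $(1,1)$. Some edge of this polygon is defined by a budget, with coefficient vector $a$, that is violated at $(1,1)$. Since that budget holds at $(1,0)$ and $(0,1)$, both $a\cdot\xi$ and $a\cdot\xi'$ are positive. Hence $\alpha$ varies along the edge, and so does every coordinate $i$ with $a(i)\xi(i)>0$. The face on which this budget is tight is a trade-off face. ∎

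## B Analysis for Section 4

### B.1 Proof of Theorem 4.1

Fix a trap with pairs indexed by $k=1,\dots,\ell$, and let $m=\bigwedge_k y^k$. Choose $\epsilon>0$ such that $2\epsilon<y^k(i)-x(i)$ and $\epsilon<p(i)-\nu^k(i)$ whenever $y^k(i)>x(i)$. By (T3) and compactness, there is $\delta\in(0,\epsilon/2)$ such that
$$z\in K\cap[x-\delta\mathbf 1,\ m+2\delta\mathbf 1]\quad\text{implies}\quad z\le x+\tfrac\epsilon2\mathbf 1.\tag{5}$$

*The costs.* Let $M$ be large. Define $f_i^k$ by the value $0$ at $x(i)$ and a continuous, piecewise linear derivative equal to $-p(i)$ at $x(i)$. The derivative has slope $M$ below $x(i)$ and slope $1$ on $[x(i),x(i)+\epsilon]$. Beyond that interval, its slope is $1$ if $y^k(i)=x(i)$, and otherwise is
$$\frac{p(i)-\nu^k(i)-\epsilon}{y^k(i)-x(i)-\epsilon}>0.$$
Then $-\nabla f^k(y^k)=\nu^k$, so $y^k$ is the optimum of $f^k$. Also define
$$f^0(z)=f^1(z)+\tfrac M2\|(z-m-\delta\mathbf 1)_+\|^2,$$
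and let $y^0$ be its optimum. We have
$$0=f^0(x)\ge f^0(y^0)\ge-p\cdot(y^0-x)+\tfrac M2\Big(\|(x-y^0)_+\|^2+\|(y^0-m-\delta\mathbf 1)_+\|^2\Big).$$
Since $K$ is bounded, $y^0$ satisfies the hypothesis of (5) when $M$ is large. Hence $y^0\le x+\frac\epsilon2\mathbf 1$.

In each of these costs, component $i$ has derivative $-p(i)-Mx(i)$ at zero, which is negative for large $M$. Fix such an $M$. Then $f^0,\dots,f^\ell\in\mathcal F_\kappa$ for all large $\kappa$.

*The regret.* All these costs agree, component by component, on
$$B=\{z:z\le(x+\epsilon\mathbf 1)\wedge(m+\delta\mathbf 1)\}.$$
Every point of $B$ is at distance at least $\epsilon$ from $y^1$. Every point outside $B$ exceeds one of $y^0,\dots,y^\ell$ by at least $\delta$ in some coordinate.

Let $\tau$ be the first period with $x_\tau\notin B$, or infinity if there is none. The law of the trajectory through period $\tau$ is the same under all the costs. If $\mathbb P(\tau>T/2)\ge1/2$, then (1) gives regret at least $cT$ under $f^1$. Otherwise there is a $k$ such that, with probability at least $1/(2\ell+2)$, the algorithm overshoots $y^k$ by $\delta$ within $T/2$ periods. Monotonicity makes the overshoot permanent, so the regret under $f^k$ is at least $cT$. ∎

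### B.2 Proof of Lemma 4.1

We use Hoffman's bound [8]: for a nonempty polyhedron $\{z:Az\le b\}$, the distance from any $z$ to the polyhedron is at most a constant times $\|(Az-b)_+\|$.

The function $\psi$ is nondecreasing in $m$. By linear programming duality, it is a minimum of finitely many affine functions on its domain. In particular, it is piecewise affine and Lipschitz.

**Claim B.1.** *There is $H\ge1$ such that, for all $s\in K$ and $g^0,\dots,g^N\in\mathcal F_\kappa$ whose optima satisfy $y^k:=x^*_{g^k}\ge s$,*
$$\|y^0-s\|_1\le H\Big(\psi\big(s,\textstyle\bigwedge_k y^k\big)+\sum_k\|\nabla g^k(s)-\nabla g^0(s)\|_1\Big).$$

*Proof.* Let $P$ be the set of tuples $(s,(y^k,\nu^k,p^k)_{k=0}^N)$ satisfying
$$s,y^k\in K,\qquad y^k\ge s,\qquad\nu^k\in\mathcal N(y^k),\qquad p^k\ge\kappa^{-2}\mathbf 1-\kappa s,$$
$$\kappa^{-1}(y^k-s)\le p^k-\nu^k\le\kappa(y^k-s).$$
The costs in the claim give such a tuple, with $p^k=-\nabla g^k(s)$ and $\nu^k=-\nabla g^k(y^k)$. The graph of $\mathcal N$ is a finite union of polyhedra, one for each face, so $P$ is also a finite union of polyhedra. On $P$, define
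$$U=\psi\big(s,\textstyle\bigwedge_k y^k\big)+\sum_k\|p^k-p^0\|_1\qquad\text{and}\qquad W=\|y^0-s\|_1.$$

We first show that $U=0$ implies $W=0$. Suppose that $U=0$ and $W>0$, and let $p$ be the common value of the $p^k$. Then
$$p\cdot(y^0-s)\ge\nu^0\cdot(y^0-s)+\kappa^{-1}\|y^0-s\|^2>0,$$
so $p\notin\mathcal N(s)$. No $y^k$ equals $s$, since that would give $p=\nu^k\in\mathcal N(s)$. The tuple is therefore a trap at $s$, a contradiction.

Now subdivide $P$ into finitely many nonempty closed polyhedra on each of which $U$ and $W$ are affine. On each piece, $U\ge0$ attains its minimum. If the minimum is positive, then $W\le CU$ because $W$ is bounded. If it is zero, Hoffman's bound places each point within distance $CU$ of a point of the piece where $U=W=0$. Again $W\le CU$. Let $H$ be the largest of these constants and $1$. ∎

We now prove the lemma. Let $g\in\mathcal V$. Both $g_i'$ and $f_i'$ are nondecreasing and $\kappa$-Lipschitz, so their difference is $\kappa$-Lipschitz. By (3), the oscillation of $g_i-f_i$ on $[s(i),s(i)+w(i)]$ is at most
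$$\omega_i=\epsilon w(i)+\epsilon^2+\kappa w(i)^2.$$
Since $g(x_g^*)\le g(x_f^*)$,
$$\Delta_f(x_g^*)\le(f-g)(x_g^*)-(f-g)(x_f^*)\le\sum_i\omega_i.$$
This proves the second assertion.

For the first, form $\tilde g$ from $g$ by replacing $g_i$ with $f_i$ whenever $w(i)<\epsilon$. Because $\mathcal V$ is a product set, $\tilde g\in\mathcal V$. The same comparison gives
$$\Delta_{\tilde g}(x_g^*)\le\sum_{i:\,w(i)<\epsilon}\omega_i\le C\epsilon^2,$$
so $\|x_g^*-x^*_{\tilde g}\|\le C\epsilon$ by (1). Moreover, (3) gives $\|\nabla\tilde g(s)-\nabla f(s)\|_\infty\le2\epsilon$.

Put $g^0=g$, and for each $i$ choose $g^i\in\mathcal V$ with $x^*_{g^i}(i)\le m(i)+\epsilon$. Then
$$s\le\bigwedge_k x^*_{\tilde g^k}\le m+C\epsilon\mathbf 1.$$
Apply Claim B.1 to $\tilde g^0,\dots,\tilde g^N$. Monotonicity and Lipschitz continuity of $\psi$ give $\|x_g^*-s\|_1\le H\psi(s,m)+C\epsilon$. ∎

### B.3 Proof of Lemma 4.2

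Set $q=1-1/(3H)$. We will choose $\bar\eta\le1-q^{1/3}$, which ensures that $\sum_{l=J_0}^{J-1}\eta_l\le1$.

*Monotonicity.* The sets $\mathcal V_j$ are nested product sets. Thus $s_{j-1}\le m_j$ by induction, and Step 1 is well defined. Each map $\pi_j$ preserves order and sends $K$ into $K$.

Lagged epochs are covered by (L1), and all their decisions are at most $s_{J_0}$. The map $\pi_{J_0}$ is the identity. In a scouting epoch,
$$x_j^+-x_j^-=\eta_j(u_j-s_j)\ge\frac{\eta_j}{2N}\,w_j\ge0.\tag{6}$$
The next decision is $\pi_{j+1}(z)$ for some $z\in K$ with $z\ge s_j$, so it is at least $x_j^+$. This argument holds for every realization of the noise.

*Gradient accuracy.* From now on assume $\mathcal E$, so that $f\in\mathcal V_j$ for all $j$. Let $r_j=\sup_{g\in\mathcal V_j}\|x_g^*-s_j\|_1$, and note that $\|w_j\|_\infty\le r_j$.

For $g\in\mathcal V_{j+1}$, we have $|g_i-f_i|\le2\delta_j$ at both sampled points. When $x_j^+(i)>x_j^-(i)$, the mean value theorem gives
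$$|g_i'(s_j(i))-f_i'(s_j(i))|\le\frac{4\delta_j}{x_j^+(i)-x_j^-(i)}+\kappa\max_\pm\|x_j^\pm-s_j\|_\infty.\tag{7}$$
In a lagged epoch, (L2) turns this into
$$|g_i'(s_j(i))-f_i'(s_j(i))|\le C\rho_j\quad\text{whenever }d_j(i)>0.\tag{8}$$

Let $\sigma_j=\sum_{l=J_0}^j\eta_lr_l$, which is zero for $j<J_0$. For $J_0\le l\le j$, both $u_l$ and $s_j$ lie in $[s_l,s_l+w_l]$, the latter because $s_l\le s_j\le x_f^*$. So in a scouting epoch, $\|x_j^\pm-s_j\|_\infty\le\sigma_j$. By (6) and (7),
$$w_j(i)\,|g_i'(s_j(i))-f_i'(s_j(i))|\le8N\rho_j^2+\kappa\sigma_jw_j(i).$$
In either kind of epoch, (3) therefore holds for $\mathcal V_{j+1}$, $s_j$ and $w_j$, with $\epsilon_j=C(\rho_j+\sigma_j)$. This constant does not depend on $\bar\eta$.

*Contraction.* By Step 1, $\|s_{j+1}-s_j\|_1=\psi(s_j,m_{j+1})$. For $g\in\mathcal V_{j+1}$ we have $s_j\le s_{j+1}\le x_g^*$, so
$$\|x_g^*-s_{j+1}\|_1=\|x_g^*-s_j\|_1-\psi(s_j,m_{j+1}).$$
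Lemma 4.1 now yields
$$r_{j+1}\le(1-1/H)\,r_j+C_1(\rho_j+\sigma_j)$$
for a constant $C_1\ge1$ independent of $\bar\eta$. Choose
$$\bar\eta=\frac{1-q^{1/3}}{3HC_1}\qquad\text{and}\qquad C_2=\max\Big\{3HC_1,\ \max_{x\in K}\|x\|_1\Big\}.$$
We show by induction that $r_j\le C_2\rho_j$. This holds for $j=0$. Suppose it holds through $j$. Since $\theta\ge4/3$, we have $\eta_l\rho_l\le\bar\eta\rho_jq^{(j-l)/3}$ for $l\le j$. Hence $\sigma_j\le C_2\rho_j/(3HC_1)$, and
$$r_{j+1}\le C_2\rho_j\Big(1-\frac1H+\frac1{3H}+\frac1{3H}\Big)=C_2\rho_{j+1}.$$

It follows that $\|w_j\|$ and $\epsilon_j$ are at most $C\rho_j$. The second assertion of Lemma 4.1 gives $\Delta_f(x_g^*)\le C\rho_{j+1}^2$ on $\mathcal V_{j+1}$. On $\mathcal V_0$ the bound is immediate, since $\rho_0=1$. ∎

### B.4 A regret decomposition and the proof of Theorem 4.2

Assume $\mathcal E$. Lemma 4.2 and convexity give $\Delta_f(u_l)\le C\rho_l^2$. Since $\theta<2$, for every $z\in K$,
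$$\Delta_f(\pi_j(z))\le\Delta_f(z)+C\sum_{l=J_0}^{J-1}\eta_l\rho_l^2\le\Delta_f(z)+C\rho_J^\theta\rho_{J_0}^{2-\theta}.$$
The final choice satisfies $\Delta_f(x_g^*)\le C\rho_J^2\le C\rho_J^\theta\rho_{J_0}^{2-\theta}$.

Suppose that $\Delta_f(x_j^\pm)\le C\rho_j^{\alpha}$ in lagged epochs and $\Delta_f(s_j)\le C\rho_j^{\beta}$ in scouting epochs. Then
$$\sum_t\Delta_f(x_t)\le C\Big(\sum_{j<J_0}n_j\rho_j^\alpha+\sum_{j=J_0}^{J-1}n_j\rho_j^\beta+T\rho_J^\theta\rho_{J_0}^{2-\theta}\Big).\tag{9}$$
This also holds if the horizon ends during an epoch. By Lemma 4.2 and the boundedness of gradients, one can always take $\alpha=\beta=1$.

*Proof of Theorem 4.2.* Without noise, $\mathcal E$ always holds and $n_j=1$. Thus (9) is at most $C\big(\sum_jq^j+Tq^{5T/3}\big)=O(1)$. ∎

## C Analysis for Section 5

### C.1 Upper bounds

*Proof of Lemma 5.1.* Consider the compact set
$$\{(y,\nu):y\in K,\ \nu\in\mathcal N(y),\ \kappa^{-2}\mathbf 1-\kappa y\le\nu\le\kappa^2\mathbf 1\}.$$
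By (2), it contains $(x_g^*,-\nabla g(x_g^*))$ for every $g\in\mathcal F_\kappa$. On this set, $y(i)=0$ implies $\nu(i)>0$. Since $K$ is not exclusive, every $y$ that occurs is positive. By compactness, the coordinates of these points are bounded away from zero. A small multiple of any positive point of $K$ therefore serves as $s_{-1}$.

With $d_j=s_j\ge s_{-1}$, the lagged decisions are $(1-\rho_j)s_j$ and $(1-\rho_{j+1})s_j$. Conditions (L1) and (L2) follow. ∎

**Claim C.1.** *If $K$ is a lattice, then $s_j=m_j$. If in addition the lag vectors are admissible, then $\Delta_f(s_j)\le C\rho_j^2$ on $\mathcal E$.*

*Proof.* The point $m_j$ is a limit of minima $\bigwedge_{i=1}^Nx^*_{g^i}$ with $g^i\in\mathcal V_j$. It therefore lies in $K$ and equals $s_j$. Separability gives $f(x\wedge y)+f(x\vee y)=f(x)+f(y)$. Hence $\Delta_f(x\wedge y)\le\Delta_f(x)+\Delta_f(y)$ on $K$, and Lemma 4.2 completes the proof. ∎

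**Claim C.2.** *If $K$ is a lattice with a single positive vertex $v$, the lag vectors (4) are admissible. On $\mathcal E$, they give $\Delta_f(x_j^\pm)\le C\rho_j^2$ in every lagged epoch.*

*Proof.* Every face of $K$ is a lattice, by the identity $\nu\cdot(x\wedge y)+\nu\cdot(x\vee y)=\nu\cdot x+\nu\cdot y$. So each face has a greatest element, which is a vertex. If the face contains a positive point, that vertex is positive and equals $v$. In particular, $v$ is the greatest element of $K$, and $v\in F(g)$ for every $g$ by Lemma 5.1.

Next, any positive point $z$ that satisfies all the defining inequalities tight at $v$ lies in $K$. Otherwise, the segment from $v$ to $z$ would leave $K$ at a positive point, through an inequality that $z$ violates. The face defined by that inequality would contain $v$, a contradiction.

If $a\cdot x\le b$ is a defining inequality tight at $v$, then $a\cdot d_j\ge0$ by (4). For $\rho\in[0,1]$, the point $s_j-\rho d_j$ therefore satisfies all such inequalities. It is positive because $d_j\le s_{-1}/2$, so it lies in $K$. The sets $E_j$ shrink, so the vectors $d_j\ge0$ are nonincreasing. This proves (L1).

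Each $d_j(i)$ takes one of finitely many values. If $d_j(i)=0$, then coordinate $i$ equals $v(i)$ on $F(g)$ for all $g\in\mathcal V_j$. Since $s_j=m_j$, this gives $w_j(i)=0$ and proves (L2).

The cost bound is immediate for $j=0$. Let $j\ge1$ and $z\in E_j$, and choose $g\in\mathcal V_j$ with $z\in F(g)$. Then $\nabla g(x_g^*)\cdot(v-z)=0$. The vector $d_{j-1}$ is positive on the support of $v-z$, so (8) applies to these coordinates in epoch $j-1$. Both $x_g^*$ and $s_j$ are within $C\rho_j$ of $s_{j-1}$. By smoothness,
$$|\nabla f(s_j)\cdot(v-z)|\le C\rho_j.$$
Summing over $z$ gives $|\nabla f(s_j)\cdot d_j|\le C\rho_j$. Smoothness and Claim C.1 now give $\Delta_f(x_j^\pm)\le\Delta_f(s_j)+C\rho_j^2\le C\rho_j^2$. ∎

*Proof of Theorem 5.1.* By Proposition 2.1, lattices have no traps and are not exclusive. Lemma 4.2 therefore applies in every row.

Rounding changes an estimate by at most $\delta_j/4$. By the Azuma–Hoeffding inequality, each estimate fails with probability at most $2\exp(-n_j(3\delta_j/4)^2/2)\le2T^{-2}$. There are at most $NT$ estimates, and the sampling schedule is deterministic. So the complement of $\mathcal E$ contributes $O(1)$ to the regret.

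In lagged epochs, $n_j\le C\rho_j^{-4}\log T$. In scouting epochs, $n_j\le C\rho_J^{-2\theta}\rho_j^{2\theta-4}\log T$. The rows that use scouts have $(\theta,\beta)=(5/3,1)$ and, by Claim C.1, $(\theta,\beta)=(4/3,2)$. In both, $2\theta-4+\beta>0$. Summing the geometric series in (9) and using $\log T=T\zeta$ bounds the regret on $\mathcal E$ by
$$CT\Big(\zeta\rho_{J_0}^{\alpha-4}+\zeta\rho_J^{-2\theta}\rho_{J_0}^{2\theta-4+\beta}+\rho_J^\theta\rho_{J_0}^{2-\theta}\Big),$$
where the middle term is absent if $J_0=J$. We take $\alpha=1$ in the first three rows and, by Claim C.2, $\alpha=2$ in the fourth. Up to constants, the terms in parentheses are as follows.

| Row | First term | Second term | Third term |
|---|---|---|---|
| 1 | $\zeta$ | $\zeta^{1-2/3}$ | $\zeta^{1/3}$ |
| 2 | $\zeta^{1-3/5}$ | absent | $\zeta^{2/5}$ |
| 3 | $\zeta^{1-6/11}$ | $\zeta^{1-2/3+4/33}$ | $\zeta^{1/3+4/33}$ |
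| 4 | $\zeta^{1-1/2}$ | absent | $\zeta^{1/2}$ |

The four rows sum to $O(\zeta^{1/3})$, $O(\zeta^{2/5})$, $O(\zeta^{5/11})$ and $O(\zeta^{1/2})$. Each is $O(\zeta^{1-\gamma})$, as required. ∎

### C.2 Lower bounds

All four bounds follow from one testing lemma.

**Lemma C.1.** *Let $f,g\in\mathcal F_\kappa$. Fix a coordinate $i$, a threshold $b$, a period $n\le T$ and a number $R>0$. Suppose that:*

- **(H1)** *every monotone sequence in $K$ with $x_n(i)>b$ has $\sum_t\Delta_f(x_t)\ge cR$;*
- **(H2)** *every monotone sequence in $K$ with $x_n(i)\le b$ has $\sum_t\Delta_g(x_t)\ge cR$;*
- **(H3)** *every $x\in K$ with $x(i)\le b$ has $\sum_l\big(f_l(x(l))-g_l(x(l))\big)^2\le C\big(1/n+\Delta_f(x)/R\big)$.*

*Under independent standard Gaussian noise, every monotone algorithm then has regret at least $c'R$ on $f$ or on $g$, where $c'>0$ depends only on $c$ and $C$.*

*Proof.* Stop the experiment as soon as the algorithm chooses $x_n$ or chooses a point with $x(i)>b$, before it receives feedback for that point. Let $P_f$ and $P_g$ be the laws of the stopped history. By monotonicity, this history determines the event $A=\{x_n(i)>b\}$.

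We may assume that the regret on $f$ is at most $R$. The chain rule for relative entropy and (H3) then give $\mathrm{KL}(P_f\|P_g)\le C$. The Bretagnolle–Huber inequality [11, Theorem 14.2] states that
$$P_f(A)+P_g(A^c)\ge\tfrac12\exp\big(-\mathrm{KL}(P_f\|P_g)\big).$$
Now apply (H1) and (H2). ∎

*A common construction.* Let $F$ be a face and let $v\in F$ be positive. Choose $\nu$ whose set of maximizers on $K$ is exactly $F$, with $\nu=0$ if $F=K$. Scale it so that $|\nu(l)|\le v(l)/2$ for all $l$. By Hoffman's bound,
$$D(x):=\nu\cdot(v-x)\ge c\,\mathrm{dist}(x,F)\quad\text{for }x\in K.\tag{10}$$
Let $e$ be parallel to $F$, with $\|e\|_\infty\le1/2$ and $e(i)>0$. Let $\phi(0)=0$ and $\phi'(t)=\min\{1,(2-|t|)_+\}$. For small $r>0$, define
$$f^\pm(x)=\tfrac12\|x-v\|^2-\nu\cdot x\mp r^2\sum_le(l)\,\phi\Big(\frac{x(l)-v(l)}r\Big).$$
Each component has curvature in $[1/2,3/2]$, and its unconstrained minimizer is within $r$ of $v(l)+\nu(l)$. So $f^\pm\in\mathcal F_\kappa$ for a $\kappa$ independent of $r$. Direct calculation gives
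$$\nabla f^\pm(v\pm re)=-\nu\qquad\text{and}\qquad|f_l^+(x(l))-f_l^-(x(l))|\le r\min\{\|x-v\|,2r\}.\tag{11}$$
In parts 1–3 below, we apply Lemma C.1 with $f=f^-$ and $g=f^+$.

*Proof of Theorem 5.2.*

**Part 1.** Take $F=K$ and $v$ in its relative interior, so that $v$ is positive. Set
$$r=T^{-1/4},\qquad b=v(i),\qquad n=\lfloor T/2\rfloor,\qquad R=T^{1/2}.$$
By (11), the optima are $v\pm re$. If $x_n(i)>b$, each period from $n$ onward costs at least $cr^2$ under $f^-$. If $x_n(i)\le b$, each period up to $n$ costs at least $cr^2$ under $f^+$. This proves (H1) and (H2). The sum in (H3) is at most $Cr^4\le C/n$.

**Part 2.** One of the positive vertices, say $v$, is not a greatest element of $K$. The edge directions at $v$ generate a cone containing $K-v$. So some edge $F$ leaves $v$ in a direction $e$ with a positive coordinate $e(i)$. Set
$$r=T^{-2/11},\qquad h=T^{-3/11},\qquad b=v(i)+h,\qquad n=\lceil T^{10/11}\rceil,\qquad R=T^{6/11}.$$
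By (10), each $x\in K$ can be written as $x=v+\tau e+\xi$, with $\tau\ge0$ and $\|\xi\|\le CD(x)$. Since $\nabla f^-(v)=-\nu+re$, convexity gives, for small $r$,
$$f^-(x)-f^-(v)\ge D(x)+r\,e\cdot(x-v)\ge\tfrac12D(x)+r\tau\|e\|^2.\tag{12}$$
Thus $v$ is the optimum of $f^-$, and $\Delta_{f^-}(x)\ge cr\|x-v\|$. If $x_n(i)>b$, the regret under $f^-$ is at least $c(T-n)rh\ge cR$. This is (H1).

The optimum of $f^+$ is $v+re$, and $h=o(r)$. If $x_n(i)\le b$, the regret under $f^+$ is at least $cnr^2\ge cR$. This is (H2).

Finally, $x(i)\le b$ implies $\tau\le C(h+D(x))$, and hence $\|x-v\|\le C(h+D(x))$. By (11) and (12), the sum in (H3) is at most
$$Cr^2\min\{h+D(x),r\}^2\le C\big(r^2h^2+r^3D(x)\big)\le C\big(1/n+\Delta_{f^-}(x)/R\big).$$

**Part 3.** Let $F$, $a$ and $i$ be as in the definition of a trade-off face. Take $v$ in the relative interior of $F$, so that $v$ is positive, and take $e$ parallel to $F$ with $e(i)>0$. Then $a\cdot e=0$. Set
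$$r=T^{-1/5},\qquad b=v(i),\qquad n=\lceil T^{4/5}\rceil,\qquad R=T^{3/5}.$$
The optima are $v\pm re$. Conditions (H1) and (H3) follow as in part 1.

For (H2), suppose that $x_n(i)\le v(i)$, and let $\sigma=a(i)e(i)/(2\|a\|_1)$. If $x_n\not\le v+re+\sigma r\mathbf 1$, the algorithm has permanently overshot the optimum of $f^+$. Its regret is then at least $c(T-n)r^2\ge cR$. Otherwise, for all $t\le n$,
$$a\cdot x_t\le a\cdot(v+re)+\sigma r\|a\|_1-r\,a(i)e(i)=a\cdot v-\tfrac r2\,a(i)e(i).$$
Hence $\mathrm{dist}(x_t,F)\ge cr$. By (1) and (10), each of these periods costs at least $cr$ under $f^+$, for a total of $cnr\ge cR$.

**Part 4.** Let $y$ and $\nu$ be as in the definition of exclusivity, with $\nu$ scaled so that $y+\nu$ is positive. Fix $i$ with $y(i)=0$, and define
$$f(x)=\tfrac12\|x-y\|^2-\nu\cdot x+\tfrac12\nu(i)x(i)\qquad\text{and}\qquad g(x)=f(x)-Mx(i).$$
On $K$ we have $f(x)-f(y)\ge\frac12\nu(i)x(i)$, so $x_f^*=y$. Choose the constant $M$ so large that $g$ is smaller than $f(y)$ at some positive point of $K$. Then $x_g^*(i)>0$. Both costs have positive unconstrained minimizers, so they belong to $\mathcal F_\kappa$ for large $\kappa$. Set
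$$b=T^{-1/3},\qquad n=\lceil T^{2/3}\rceil,\qquad R=T^{2/3}.$$
Crossing $b$ by period $n$ costs at least $c(T-n)b\ge cR$ under $f$. For large $T$, staying at or below $b$ through period $n$ costs at least $cn\ge cR$ under $g$. The sum in (H3) is at most $M^2b^2\le C/n$. Lemma C.1 completes the proof. ∎
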